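# POOL-AND-RELEASE DECODING: THE EXACT WORST-CASE PRICE OF CAUSAL COUPLING FOR A KNOWN TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch with $\lambda$ correct samples on average can be correlated to contain at least one with probability $\min\{1,\lambda\}$. This ceiling may be unreachable when samples advance in synchronized rounds and every next-token law must remain correct given the partial batch. The best such causal coupling is known for a single target prefix, but semantic targets are unions of prefixes. We determine the worst case for arbitrary targets on finite trees, for samplers that know the target's exact conditional probabilities. At depth $d$, some causal coupling misses with probability at most $(1-\lambda/d)_+^d$, and binary trees show that no smaller bound holds for all batch sizes. The guaranteed fraction of the ceiling is therefore exactly $1-(1-1/d)^d$. We also find the exact worst case for every distribution of target lengths, and the exact worst-case count variance for $\lambda\le d/2$. For single prefixes, the optimal guaranteed fraction is $1-1/e+(1+o(1))(\ln d)^2/(2ed)$ as $d\to\infty$.

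## 1 INTRODUCTION

Correlating $K$ samples from a decoder can raise the chance that one of them is correct (Vilnis et al., 2023; Li et al., 2026). If the target set has probability $\lambda/K$, independent and identically distributed (IID) sampling hits it with probability at least $1-e^{-\lambda}$. The best coupling of completed outputs reaches $\min\{1,\lambda\}$. Thus IID sampling secures a fraction $1-1/e$ of the ceiling.

Anonymous (2026) studies the couplings that remain valid when the batch is inspected after each token. Among them, *prefix-balanced decoding* (PBD) is optimal for every single prefix. That paper leaves unions of prefixes open and shows that PBD can cover them worse than IID sampling. It reaches the ceiling for a known class by changing the decoder to emit the class first, which does not say what is possible on the original tokens.

This leaves a quantitative question: *how much of the ceiling can a causal coupling guarantee on an unchanged decoder of depth $d$, when the target is known but arbitrary?*

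The answer is $1-(1-1/d)^d$. This is the classical guarantee for $d$ independent trials, with rounds now playing the role of trials. The obstruction is a tree on which a $1/d$ share of the successes is decided in each round. The main work is to prove that no other tree is worse, although success probabilities may rise and fall for many rounds before any outcome is settled.

Our sampler, *pool-and-release decoding* (PRD), keeps samples in a pool whose total score is held nearly constant. A sample leaves the pool when its success probability is high enough, and then continues independently. A product potential shows that each round costs one fixed factor, regardless of the batch size or vocabulary.

The argument extends to outputs of unequal length and, with a different release rule, to count variance. A separate analysis finds the asymptotic worst case for single prefixes, and hence for PBD. Their guaranteed margin over $1-1/e$ is asymptotically $(\ln d)^2$ times the margin for arbitrary targets.

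## 2 THE CONTRACT AND THE POOLING CONSTRUCTION

**Decoder and target.** An *instance* consists of a finite rooted tree of depth at most $d$, child kernels $q_v$, a set $C$ of leaves, and $K$ lanes. The root is not a leaf. All lanes start at the root and move once per round until absorbed at a leaf. Lane $r$ occupies $V_t^r$ after round $t$. The public history $\mathcal F_t$ includes all lane positions so far and any other revealed randomness.

**Definition 1** (Round-causal coupling; Anonymous, 2026). *A coupling is round-causal if every unfinished lane satisfies, almost surely,*
$$\mathbb P(V_t^r=c\mid\mathcal F_{t-1})=q_{V_{t-1}^r}(c).\tag{1}$$

Let $Y$ be the leaf reached by one lane and $|Y|$ its depth. A subscript $v$ means that the lane starts at $v$. Write $N_C$ for the number of lanes ending in $C$, and set
$$x(v)=\mathbb P_v(Y\in C),\qquad \lambda_t=K\,\mathbb P(Y\in C,\ |Y|=t),\qquad \lambda=\sum_{t=1}^d\lambda_t=\mathbb EN_C.$$
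We assume $\lambda>0$ and call $(\lambda_t)$ the *length profile*. In a *heterogeneous* instance, each lane has its own tree and target, and $\lambda_t$ sums the lanes' contributions.

The *optimal miss probability* is the minimum of $\mathbb P(N_C=0)$ over round-causal couplings. The *coverage ratio* is the corresponding hit probability divided by $\min\{1,\lambda\}$.

**Balancing a score.** Suppose each possible next node has a nonnegative score. Couple the lanes one at a time, as follows. Arrange the joint outcomes of the first $j-1$ lanes on $[0,1)$ by increasing total score, with interval lengths equal to their probabilities. Arrange lane $j$'s outcomes by decreasing score. Overlaying the two partitions gives a joint law for $j$ lanes.

We call the result the *sorted coupling*. It is a weighted form of greedy column permutation for balancing row sums (Hsu, 1984; Coffman & Yannakakis, 1984). With $n$ lanes and at most $B$ children per node, it has at most $1+n(B-1)$ outcomes.

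**Lemma 1** (One lane accounts for the overshoot). *Let $Z_1,\dots,Z_n$ be the scores under the sorted coupling, $S$ their sum, and $m$ the least value in the support of $S$. Almost surely,*
$$0\le S-m\le\max_r Z_r.\tag{2}$$

**Pool-and-release decoding.** Choose weights $\theta_1\ge\dots\ge\theta_d\ge1$ and define
$$g(v)=\mathbb E_v\big[\theta_{|Y|}\mathbf 1\{Y\in C\}\big].$$
Initially every lane is pooled. Each round has three steps.

1. Advance the pooled lanes by a fresh sorted coupling for the score $g$.
2. Advance the released lanes independently of each other and of the pool.
3. Permanently release each pooled lane whose new node $v$ satisfies $1-x(v)\le e^{-g(v)}$.

Every lane moves according to its own kernel given the history, so Eq. (1) holds. With equal weights, $g$ is simply a multiple of $x$.

## 3 THE EXACT WORST CASE FOR ARBITRARY TARGETS

For $\theta\ge1$ and $0\le z\le\theta$, put $w_\theta(z)=\min\{1-z/\theta,\ e^{-z}\}$.

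**Lemma 2** (The cost of one round). *If all scores lie in $[0,\theta]$, the sorted coupling satisfies*
$$\mathbb E\prod_r w_\theta(Z_r)\le\frac{e^{\theta-1}}{\theta}\exp\Big(-\sum_r\mathbb EZ_r\Big).\tag{3}$$

The factor in Eq. (3) is paid once for the whole pool. To combine rounds, let $\Lambda$ be the least concave majorant on $[0,d]$ of the points $(t,\sum_{j\le t}\lambda_j)$, $0\le t\le d$. Its slopes $\tau_t=\Lambda(t)-\Lambda(t-1)$ are nonnegative, nonincreasing, and sum to $\lambda$.

**Theorem 1** (Exact worst-case coverage). *Fix a length profile with slopes $\tau_1,\dots,\tau_d$.*

*(i) Every instance with this profile, including every heterogeneous one, has a target-dependent round-causal coupling with*
$$\mathbb P(N_C=0)\le\prod_{t=1}^d(1-\tau_t)_+.\tag{4}$$
*If $\tau_1<1$, PRD with $\theta_t=1/(1-\tau_t)$ is such a coupling.*

*(ii) For every integer $K>\lambda$, there is an instance with this profile and $K$ lanes on one tree where every round-causal coupling has*
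$$\mathbb P(N_C=0)\ge\prod_{t=1}^d(1-\tau_t)_+-\frac{\lambda^2}{K-\lambda}.\tag{5}$$

*Hence the product is the supremum of the optimal miss probability over all instances with this profile.*

**Why pooling and releasing suffice.** Give a released lane the factor $1-x(v)$, its true failure probability. Give a pooled lane the factor $e^{-g(v)}$. The product of all factors ends as the indicator of a miss. Released factors are martingales with independent moves. For pooled lanes, the release rule selects the smaller of the two factors, which is what Lemma 2 needs. This yields
$$\mathbb P_{\rm PRD}(N_C=0)\le\prod_{t=1}^d\frac{\exp\{\theta_t(1-\lambda_t)-1\}}{\theta_t}.\tag{6}$$
The stated weights make the exponential terms cancel.

**Why no coupling can guarantee more.** Consider a *comb*: a spine ending in a wrong answer, from which mass $\tau_t/K$ exits toward correct answers in round $t$. Exits in one round can be made mutually exclusive. However, Eq. (1) prevents a later round from raising its exit rate after earlier failures. The miss probabilities therefore multiply. The majorant appears because a long output's correctness can be decided early, while a short output's cannot be decided late.

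**Corollary 1** (The price of depth). *Over instances of depth at most $d$ and mean count $\lambda$, the supremum of the optimal miss probability is $(1-\lambda/d)_+^d$. Over all $\lambda$, the infimum of the coverage ratio is*
$$1-(1-1/d)^d.\tag{7}$$
*Binary trees suffice for both statements. For heterogeneous instances with a fixed number $K\ge\lambda$ of lanes, the worst optimal miss probability is attained and equals $(1-\lambda/k)_+^k$, where $k=\min\{K,d\}$.*

Depths one, two, and three give ratios $1$, $3/4$, and $19/27$. Theorem 1 also gives a guarantee independent of the maximum length. If a fraction $\alpha$ of the target mass has length at most $\ell\le d$, then $\sum_t\tau_t^2\ge\alpha^2\lambda^2/\ell$. Since $(1-\tau)_+\le e^{-\tau-\tau^2/2}$, the optimal miss probability is at most $\exp\{-\lambda-\alpha^2\lambda^2/(2\ell)\}$.

**Why the target must be known.** Knowledge of $C$ is necessary for any improvement on the IID guarantee.

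**Proposition 1** (Target-free boundary). *For couplings chosen before an arbitrary target is specified, the best guaranteed fraction of $\min\{1,\lambda\}$ over all trees and batch sizes is $1-1/e$. This holds already at depth one.*

## 4 COUNT VARIANCE AND SINGLE-PREFIX TARGETS

**Variance for arbitrary targets.** Anonymous (2026, Eq. 10) bounds each prefix-count variance by $d/4$. Pooling extends this bound to every known target and gives the exact worst case for small means.

**Theorem 2** (Worst-case variance). *Let $\tau=\min\{\lambda/d,1/2\}$. Run PRD with score $x$ and release rule $x(v)\ge2\tau$. On every instance of depth at most $d$,*
$$\operatorname{Var}(N_C)\le d\tau(1-\tau).\tag{8}$$
*For $\lambda\le d/2$, this bound equals $\lambda(1-\lambda/d)$ and is the supremum over instances of the least variance among round-causal couplings.*

Thus, for $\lambda\le d/2$, both worst-case values are those of $\mathrm{Bin}(d,\lambda/d)$. The two upper bounds use different release rules.

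**The worst case for PBD.** A *prefix target* consists of all leaves below one node. PBD is optimal for each such target, so the following result also limits every other round-causal sampler.

**Theorem 3** (The price for one prefix). *Let $U_d(\lambda)$ be the supremum of the optimal miss probability over instances of depth at most $d$ with a prefix target and mean count $\lambda$. As $d\to\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*
$$U_d(\lambda)=e^{-\lambda}\left[1-\frac{\lambda^2}{2d}\Big((\ln d)^2+O(\ln d\,\ln\ln d)\Big)\right].\tag{9}$$
*Consequently, the infimum of the coverage ratio for prefix targets is*
$$1-\frac1e+(1+o(1))\frac{(\ln d)^2}{2ed}.\tag{10}$$

**Where the squared logarithm comes from.** Write an edge probability on the target path as $e^{-u}$. When few lanes are lost per round, balancing this edge gains about $\lambda^2e^{-\lambda}u^2/2$ over IID sampling. On a hard path, the conditional success probability must climb from roughly $1/d$ to a constant. The values of $u$ then sum to about $\ln d$, so their squares sum to at least about $(\ln d)^2/d$. Equal edges with $K=\lfloor d/\ln d\rfloor$ match this bound.

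PBD recovers 99.5% of the gap between IID sampling and the ceiling on the short decoders tested by Anonymous (2026). At $\lambda=1$, the recoverable share is asymptotic to $(\ln d)^2/(2d)$ on the equal-edge path. On the equal-slope comb, letting $K\to\infty$ first, it is asymptotic to $1/(2d)$.

## 5 RELATED WORK AND SCOPE

**Relation to earlier couplings.** The closest work is Anonymous (2026), which supplies the contract, the prefix optimum, and the refinement order. It illustrates the growth of the causal price with depth numerically, without determining the worst case. Theorem 3 uses two of its results; Theorems 1 and 2 use neither. Arithmetic and quasi-Monte Carlo decoding require only correct output marginals (Vilnis et al., 2023; Li et al., 2026), so our lower bounds do not apply to them.

Opposite ordering is a standard tool in matrix rearrangement (Hsu, 1984; Coffman & Yannakakis, 1984; Puccetti & Rüschendorf, 2012). Lemma 1 is the familiar balance up to one item, as in fair division (Lipton et al., 2004), and we claim no novelty for it. The new ingredients are the release rules and the potentials that turn this balance into exact bounds over many rounds.

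The constants $1-1/e$ and $1-(1-1/n)^n$ are familiar from correlation gaps, which compare independent variables with arbitrarily dependent ones (Agrawal et al., 2012). Corollary 1 compares causal dependence with arbitrary dependence. It can be read as a sharp union bound for multicausal transport, whose general theory is developed by Acciaio et al. (2025). Optimizing ordered weights through a concave majorant is standard in isotonic regression (Barlow et al., 1972).

**Scope and use.** PRD needs exact conditional target probabilities, resolved by length when its weights differ. These may be expensive to compute for a language model, and we report no experiments. The guarantees are worst-case optimal; PRD need not be optimal on each tree. For lanes on one tree, sharpness is over all $K$, with finite-batch error bounded in Eq. (5). We do not settle whether one coupling can meet Eq. (4) for every class of a known partition.

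## 6 CONCLUSION

For a known target on a finite depth-$d$ decoder, round-causal coupling guarantees exactly a fraction $1-(1-1/d)^d$ of the coverage ceiling. Pooling and releasing attains this guarantee, and combs show that it cannot be raised. Restricting to single prefixes enlarges the margin over $1-1/e$ by a factor asymptotic to $(\ln d)^2$.

## A COMPLETE PROOFS

Lemma 1 implies Lemma 2, which gives the upper bound in Theorem 1. The comb supplies the lower bounds in Theorems 1 and 2. Theorem 3 is proved separately in Appendix A.6.

All minima over couplings are attained. Indeed, averaging out auxiliary public randomness preserves Eq. (1) for the history of lane positions. The admissible joint path laws are then defined by finitely many linear equations in a probability simplex.

### A.1 THE SORTED COUPLING

*Proof of Lemma 1.* Write $S_j=Z_1+\dots+Z_j$. We show by induction that any two outcomes $\omega,\omega'$ of positive probability satisfy
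$$S_j(\omega)-S_j(\omega')\le\max_{r\le j}Z_r(\omega).$$
Nonnegativity gives the case $j=1$. For $j>1$, if $Z_j(\omega)\le Z_j(\omega')$, the difference is at most the preceding one. Otherwise, opposite ordering gives $S_{j-1}(\omega)\le S_{j-1}(\omega')$, so the difference is at most $Z_j(\omega)$. Finally, take $j=n$ and choose $\omega'$ to minimize $S$. □

*Proof of Lemma 2.* The function $f(z)=e^z(1-z/\theta)$ starts at $1$, increases on $[0,\theta-1]$, and decreases to $0$ on $[\theta-1,\theta]$. Its maximum is $e^{\theta-1}/\theta$. Therefore
$$h(z)=e^zw_\theta(z)=\min\{1,f(z)\}$$
is nonincreasing, with values in $[0,1]$.

Put $T=S-m$. Lemma 1 gives $0\le T\le\max_rZ_r\le\theta$. Hence
$$\prod_rw_\theta(Z_r)=e^{-S}\prod_rh(Z_r)\le e^{-S}h(\max_rZ_r)\le e^{-S}h(T)\le e^{-m}(1-T/\theta).$$
The last expression is affine in $T$. Its expectation is $e^{-\mathbb ES}f(\mathbb ET)$, which is at most $e^{-\mathbb ES}e^{\theta-1}/\theta$. □

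### A.2 THE PRODUCT POTENTIAL

*Proof of Theorem 1(i).* Fix nonincreasing weights $\theta_t\ge1$. After the releases in round $t$, define
$$\Phi_t=\prod_{r\text{ released}}\big(1-x(V_t^r)\big)\prod_{r\text{ pooled}}e^{-g(V_t^r)}.$$
Initially, $\Phi_0=\exp(-\sum_t\theta_t\lambda_t)$. Every leaf meets the release condition: a target leaf has $x=1$, and any other leaf has $x=g=0$. Thus $\Phi_d=\mathbf 1\{N_C=0\}$.

A lane pooled at the start of round $t$ is unfinished, so it moves to a node $v$ of depth $t$. All leaves below $v$ have depth at least $t$. Monotonicity of the weights gives $0\le g(v)\le\theta_tx(v)\le\theta_t$. The lane's new factor is therefore
$$\min\{1-x(v),e^{-g(v)}\}\le w_{\theta_t}(g(v)).$$

Both $x(V_t^r)$ and $g(V_t^r)$ are martingales. Conditional on $\mathcal F_{t-1}$, the previously released lanes move independently of each other and of the pool. Their product keeps its expectation, and Lemma 2 applies to the pool. Consequently,
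$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\frac{e^{\theta_t-1}}{\theta_t}\Phi_{t-1}.$$
This also holds for an empty pool, because the factor is at least one. Iteration proves Eq. (6). Nothing in this argument requires the lanes to share a tree.

Suppose $\tau_1<1$, and take $\theta_t=1/(1-\tau_t)$. Since $\theta_t-1=\theta_t\tau_t$, Eq. (6) becomes
$$\mathbb P(N_C=0)\le\exp\Big(\sum_t\theta_t(\tau_t-\lambda_t)\Big)\prod_t(1-\tau_t).$$
On each maximal linear piece of $\Lambda$, the weight $\theta_t$ is constant. At both ends of the piece, $\Lambda$ agrees with the cumulative profile. Thus $\tau_t-\lambda_t$ sums to zero over each piece, and the exponent vanishes.

Suppose instead that $\tau_1\ge1$. The right end $k$ of the first linear piece satisfies $\sum_{t\le k}\lambda_t\ge k$. Take $\theta_t=\theta$ for $t\le k$ and $\theta_t=1$ afterwards. The right side of Eq. (6) is then at most $(e\theta)^{-k}$. Letting $\theta\to\infty$ shows that the attained minimum is zero. □

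### A.3 EXTREMAL COMBS

*Proof of Theorem 1(ii).* Partition $[0,\lambda)$ into consecutive intervals twice, first with lengths $\tau_t$ and then with lengths $\lambda_\ell$. Let $\pi_{t\ell}$ be the length of the overlap between interval $t$ of the first partition and interval $\ell$ of the second. The row sums are $\tau_t$ and the column sums are $\lambda_\ell$. For $\ell<t$, we have $\sum_{j\le\ell}\lambda_j\le\Lambda(t-1)$, so $\pi_{t\ell}=0$.

Build a spine $v_0,\dots,v_d$ ending in a nontarget leaf. For each $\pi_{t\ell}>0$, give $v_{t-1}$ an exit of probability $\pi_{t\ell}/(K-\Lambda(t-1))$. This exit leads deterministically to a target leaf at depth $\ell$. The total exit probability is
$$\eta_t=\frac{\tau_t}{K-\Lambda(t-1)}<1,$$
and the remaining probability leads to $v_t$. By induction, $v_t$ has mass $1-\Lambda(t)/K$. Each exit therefore has mass $\pi_{t\ell}/K$, which gives the required profile.

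Given any history with all lanes at $v_{t-1}$, Eq. (1) and the union bound show that none exits with probability at least $(1-K\eta_t)_+$. Hence
$$\mathbb P(N_C=0)\ge\prod_t(1-K\eta_t)_+.$$
Now $0\le K\eta_t-\tau_t\le\tau_t\lambda/(K-\lambda)$. Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. This proves Eq. (5). □

### A.4 DEPTH BOUNDS AND UNKNOWN TARGETS

*Proof of Corollary 1.* The product in Eq. (4) is zero if $\tau_1\ge1$. Otherwise it is at most $(1-\lambda/d)^d$, by the arithmetic–geometric mean inequality. The profile $(0,\dots,0,\lambda)$ has all slopes equal to $\lambda/d$, and its comb is binary. This proves the first claim.

The function $1-(1-\lambda/d)_+^d$ is concave, nondecreasing, and zero at the origin. Its ratio to $\min\{1,\lambda\}$ is therefore smallest at $\lambda=1$, giving Eq. (7).

For heterogeneous lanes, the upper bound with $k=d$ follows as above. When $k=K$, independent sampling and the same mean inequality give $(1-\lambda/K)^K$. For sharpness, only $\lambda<k$ needs proof. Let lane $r\le k$ have its success decided by one draw of probability $\lambda/k$ in round $r$. Give all other lanes empty targets. Eq. (1) forces the miss probability to equal $(1-\lambda/k)^k$. □

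*Proof of Proposition 1.* IID sampling hits with probability at least $1-e^{-\lambda}\ge(1-1/e)\min\{1,\lambda\}$.

Conversely, take $Kb$ equally likely leaves at depth one, with $K,b\ge2$, and fix any coupling. A batch occupies at most $K$ leaves. A uniformly random target of size $b$ avoids them with probability at least
$$\prod_{i=0}^{K-1}\Big(1-\frac{b}{Kb-i}\Big).$$
Some fixed target is missed at least this often, and it has $\lambda=1$. The product tends to $1/e$ as $b\to\infty$ and then $K\to\infty$. □

### A.5 THE QUADRATIC POTENTIAL

*Proof of Theorem 2.* Write $x_r=x(V_t^r)$ and define
$$\Psi_t=\Big(\sum_rx_r-\lambda\Big)^2+\sum_{r\text{ released}}x_r(1-x_r)+(1-2\tau)\sum_{r\text{ pooled}}x_r.$$
Then $\Psi_0=(1-2\tau)\lambda$. Since $2\tau\le1$, all successful lanes are released by the end, so $\Psi_d=(N_C-\lambda)^2$.

Condition on $\mathcal F_{t-1}$. Each previously released lane adds its conditional variance to the expected square, and removes the same amount from the expected second term. A pooled lane with new value $Z_r$ contributes
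$$(1-2\tau)Z_r-Z_r(Z_r-2\tau)_+$$
to the last two terms. Thus the conditional drift of $\Psi$ is
$$\operatorname{Var}(S)-\sum_r\mathbb E\big[Z_r(Z_r-2\tau)_+\big],$$
where $S=\sum_rZ_r$ and both sums run over the pool.

Put $T=S-m$. The function $z(z-2\tau)_+$ is nonnegative and nondecreasing on $[0,\infty)$. Lemma 1 therefore gives
$$\operatorname{Var}(S)\le\mathbb E(T-\tau)^2=\tau^2+\mathbb E[T(T-2\tau)]\le\tau^2+\sum_r\mathbb E\big[Z_r(Z_r-2\tau)_+\big].$$
The drift is at most $\tau^2$, and is zero for an empty pool. Hence $\operatorname{Var}(N_C)\le(1-2\tau)\lambda+d\tau^2$. For either value of $\tau$, this equals $d\tau(1-\tau)$.

For sharpness, take $\lambda\le d/2$ and the comb with all slopes $\lambda/d$. Choose $K$ large enough that every $K\eta_t<1$. Under any round-causal coupling, let $E_t$ count the exits in round $t$, and put $\mu_t=\mathbb E[E_t\mid\mathcal F_{t-1}]$. Then $\mu_t\le K\eta_t$ and $\mathbb E\mu_t=\lambda/d$.

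The martingale $\sum_rx(V_t^r)$ has increments $(1-x(v_t))(E_t-\mu_t)$, with $x(v_t)\le\lambda/K$. Since $E_t$ is an integer, its conditional variance is at least $\mu_t(1-\mu_t)$. Orthogonality of the increments gives
$$\operatorname{Var}(N_C)\ge\Big(1-\frac\lambda K\Big)^2\sum_{t=1}^d\frac\lambda d(1-K\eta_t).$$
The right side tends to $\lambda(1-\lambda/d)$ as $K\to\infty$. □

### A.6 SHARP ASYMPTOTICS FOR ONE PREFIX

Consider a path with positive edge probabilities $p_1,\dots,p_D$. Under PBD, its counts satisfy $N_0=K$ and, conditionally on the past, $N_t\sim\mathrm{Adj}(p_tN_{t-1})$. Here $\mathrm{Adj}(y)$ is the law on $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$. We use two results of Anonymous (2026), each valid for every convex $\phi$.

- **Optimality (Theorem 1 there).** For every $t$, this process minimizes $\mathbb E\phi(N_t)$ among round-causal couplings.
- **Refinement (Theorem 4 there).** Splitting an edge into consecutive edges with the same product cannot decrease the expectation of $\phi$ at the final count.

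Both apply to the miss probability through $\phi(n)=(1-n)_+$.

*Proof of Theorem 3.* Put $L=\ln d$ and take $d$ large. All constants below are uniform for $\lambda$ in a fixed compact subset of $(0,\infty)$.

**An exact gain formula.** Set
$$a_t=\prod_{j>t}p_j,\qquad s=a_0=\lambda/K,\qquad u_t=-\ln p_t,\qquad M_t=a_tN_t.$$
Then $\mathbb EM_t=\lambda$. Optimality against IID sampling gives $\operatorname{Var}(M_t)\le\lambda a_t$. With the convention $0^0=1$, telescoping yields
$$(1-s)^K-\mathbb P(N_D=0)=\sum_t\mathbb EG_t(N_{t-1}),\tag{11}$$
where
$$G_t(n)=(1-a_{t-1})^n-\mathbb E(1-a_t)^{\mathrm{Adj}(np_t)}.$$
The first term equals $\mathbb E(1-a_t)^{\mathrm{Bin}(n,p_t)}$, so one-step optimality gives $G_t\ge0$. Also $G_t(0)=G_t(1)=0$.

Suppose $n\ge2$ and $nu_t\le1$. Then $n(1-p_t)\le1$, so $\mathrm{Adj}(np_t)$ equals $n-1$ with probability $n(1-p_t)$ and $n$ otherwise. Therefore
$$G_t(n)=(1-a_{t-1})^n-(1-a_t)^n-n(a_t-a_{t-1})(1-a_t)^{n-1}.$$
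By Taylor's theorem, for some $\xi\in[1-a_t,1-a_{t-1}]$,
$$G_t(n)=\binom n2a_{t-1}^2(e^{u_t}-1)^2\,\xi^{n-2}.\tag{12}$$

**Every path has the claimed gain.** Let $\gamma=L^2/d$ and $\delta=2\lambda\gamma$. If $s\ge\delta$, the miss probability is at most
$$(1-s)^K\le e^{-\lambda-\lambda s/2}\le e^{-\lambda-\lambda^2\gamma}\le e^{-\lambda}(1-\lambda^2\gamma/2),$$
which suffices.

Otherwise, put $J=\lfloor\gamma^{-1}\ln(L^{-3}/\delta)\rfloor$. Then $J\gamma=L-O(\ln L)$ and $J\le d/L$. Split edges so that every value $\delta e^{j\gamma}$, $0\le j\le J$, occurs among the $a_t$. By refinement, it suffices to bound the miss probability of this new path, which has at most $d+J+1$ edges.

Let $W$ contain the edges with $\delta\le a_{t-1}\le a_t\le\delta e^{J\gamma}$. They satisfy
$$u_t\le\gamma,\qquad a_t\le L^{-3},\qquad \sum_{t\in W}u_t=J\gamma.$$
For each $t\in W$, Chebyshev's inequality gives $|M_{t-1}-\lambda|\le\lambda/L$ with probability at least $1-1/(\lambda L)$. On this event, $n=N_{t-1}$ satisfies $2\le n\le2\lambda/\delta=1/\gamma$, so Eq. (12) applies. Moreover,
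$$n(n-1)a_{t-1}^2=\lambda^2(1+O(1/L)),\qquad \xi^{n-2}\ge(1-a_t)^n=e^{-\lambda}(1+O(1/L)).$$
Off this event, use $G_t\ge0$. Since $e^{u_t}-1\ge u_t$, the total gain in Eq. (11) is at least
$$(1-O(1/L))\frac{\lambda^2e^{-\lambda}}2\sum_{t\in W}u_t^2.$$
Cauchy–Schwarz gives
$$\sum_{t\in W}u_t^2\ge\frac{(J\gamma)^2}{d+J+1}=\frac{L^2-O(L\ln L)}d.$$
Together with $(1-s)^K\le e^{-\lambda}$, this proves the upper bound in Eq. (9).

**Equal edges have no larger gain.** Take $K=\lfloor d/L\rfloor$, $s=\lambda/K$, and $d$ edges with $u_t=u=\ln(1/s)/d$. Then $L/(2d)\le u\le L/d$, so $Ku\le1$. Eq. (12) applies to every possible count $n\ge2$.

If $a_{t-1}\le1/L$, it gives
$$G_t(N_{t-1})\le\tfrac12(e^u-1)^2(1-1/L)^{-2}M_{t-1}^2e^{-M_{t-1}}.$$
The second derivative of $y^2e^{-y}$ is at most $2$ on $[0,\infty)$. Hence
$$\mathbb E[M_{t-1}^2e^{-M_{t-1}}]\le\lambda^2e^{-\lambda}+\operatorname{Var}(M_{t-1})\le\lambda^2e^{-\lambda}+\lambda/L.$$

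At most $(\ln L)/u\le2d(\ln L)/L$ edges have $a_{t-1}>1/L$. Each contributes at most $\frac12(e^u-1)^2(\lambda^2+\lambda)$ in expectation. The total gain is therefore at most
$$\frac{\lambda^2e^{-\lambda}}{2d}\big(L^2+O(L\ln L)\big).$$
Finally, $(1-s)^K=e^{-\lambda}-O(L/d)$. Eq. (11) now proves the lower bound in Eq. (9).

**The coverage ratio.** Taking $\lambda=1$ gives the upper bound in Eq. (10). For the lower bound, fix $0<\varepsilon<1$. The IID guarantee $(1-e^{-\lambda})/\min\{1,\lambda\}$ is always at least $1-1/e$. Outside $[1-\varepsilon,1+\varepsilon]$, it exceeds that value by a positive constant depending only on $\varepsilon$. Inside the interval, Eq. (9) adds at least
$$(1-o(1))\frac{L^2}{2d}\min_{|\lambda-1|\le\varepsilon}\lambda^2e^{-\lambda}.$$
Letting $d\to\infty$ and then $\varepsilon\to0$ proves Eq. (10). □
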